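\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,thmtools,thm-restate,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}
\declaretheorem[name=Proposition]{proposition}
\newcommand{\E}{\mathbb{E}}

\title{One Chain and a Count: Simpler Proofs of the\\
Selection Guarantees for Offloaded MoE Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SpecFit speeds up speculative decoding of offloaded mixture-of-experts (MoE)
models by verifying the draft subtree with the best ratio of predicted reward
to predicted time. Its theory has two main results: a bound on the throughput
lost by optimizing each cycle separately, and a classification of the
complexity of that optimization. We give simpler proofs of both at full
strength. All parts of the throughput bound follow from one chain of two
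inequalities. NP-hardness follows from one identity, with threshold $1$ and no
small parameter to tune. Polynomial solvability without a size limit follows
by counting the possible cycle times, which removes the need for the
parametric maximum-flow theorem. The only results we use without proof are
that CLIQUE is NP-complete and that a minimum cut can be found in polynomial
time.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In speculative decoding, a large model checks a tree of drafted tokens in a
single pass. If the model is an MoE whose experts sit in host memory, the
duration of that pass depends on the number of distinct experts the tokens
use. \citet{cao2026} propose SpecFit, which accounts for this by maximizing,
in each cycle, a draft-probability reward divided by a time that includes the
expert count.

Their analysis has two main propositions. The first bounds the gap between
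this per-cycle rule and the rule with the best long-run throughput. The second
shows that the per-cycle problem is NP-complete under a size limit, and
polynomial without one when the cost of the node count is affine and
nondecreasing. Neither is singled out as the main theorem, so we prove both.
The original proofs, the only ones we know, use a root-finding argument, an
exchange lemma, a reduction with a sufficiently small coefficient, and the
parametric flow theorem of \citet{gallo1989}.

These steps can be avoided by working throughout with the surplus of a
subtree: its reward minus a price on its time. The techniques are classical
(Section~\ref{sec:related}), and what we contribute is the shorter route:
\begin{itemize}
\item We derive the lower bound, the upper bound, and the per-cycle sign in
the throughput guarantee from a single chain, which also identifies when the
bound is exact.
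\item We choose the coefficients of the CLIQUE reduction so that one identity
proves both of its directions.
\item We prove the polynomial case with ordinary minimum cuts, one
inequality, and a count.
\end{itemize}

\section{Background}
\label{sec:background}

This section recalls the model of \citet{cao2026}. All rewards and times here
are predicted ones, so we write $R,T$ for their $\widehat R,\widehat T$.

\paragraph{Subtrees, reward, and time.}
A pool is a finite set $V$ of draft nodes forming a tree below a root
$s\notin V$. Node $v$ has a parent $\operatorname{pa}(v)$ and a path
probability $p_v\in[0,1]$. A \emph{subtree} is a possibly empty set
$S\subseteq V$ with $\operatorname{pa}(v)\in S\cup\{s\}$ for all $v\in S$, and
$\mathcal A_K$ is the family of subtrees with at most $K$ nodes. Each of $L$
layers has $N$ experts, and $v\in V\cup\{s\}$ uses the set $E_{\ell,v}$ of
experts in layer $\ell$. Given intercepts $b_j>0$ and a coefficient
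$\beta\ge0$, put
\[
R(S)=1+\sum_{v\in S}p_v,\qquad
F(S)=\sum_{\ell=1}^{L}\Bigl|\bigcup_{v\in S\cup\{s\}}E_{\ell,v}\Bigr|,\qquad
T(S)=b_{|S|}+\beta F(S).
\]
The \emph{ratio} of $S$ is $r(S)=R(S)/T(S)$. SpecFit verifies a maximizer
$\widehat S$ of $r$ over $\mathcal A_K$, and we write $\rho=r(\widehat S)$.
In statements about complexity, the pool and expert sets are listed explicitly
and all numbers are rationals in binary.

\paragraph{Throughput.}
Fix $L$, $N$, $K$, and the coefficients, so that $R$ and $T$ lie between
positive constants. The state of a cycle is its pool, with probabilities and
expert sets. States are i.i.d.\ and unaffected by past choices. A rule $\pi$
measurably assigns a subtree $S_\pi\in\mathcal A_K$ to each state. Its
throughput and the optimal throughput are
\[
\Theta(\pi)=\frac{\E[R(S_\pi)]}{\E[T(S_\pi)]},\qquad
\lambda^\ast=\sup_\pi\Theta(\pi)<\infty .
\]
We write $\Theta$ for the throughput of the rule $\widehat S$, and $S^\ast$
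for a maximizer of $R-\lambda^\ast T$ over $\mathcal A_K$. Ties may be broken
in any measurable way.

\section{Method}
\label{sec:method}

Define the \emph{surplus} of $S$ at price $\lambda$ by
\begin{equation}
g_\lambda(S)=R(S)-\lambda T(S)=\bigl(r(S)-\lambda\bigr)\,T(S).
\label{eq:surplus}
\end{equation}
The first form is the objective of \citet{dinkelbach1967}, and the second is
the one we mostly use. Section~\ref{sec:margin} applies it to the throughput
bound and Section~\ref{sec:complexity} to complexity.
Appendix~\ref{app:proofs} contains the complete proofs.

\subsection{Bounding the Throughput Gap}
\label{sec:margin}

\begin{restatable}[Cao et al., Proposition 1]{proposition}{restatemargin}
\label{prop:margin}
The rule $S^\ast$ has throughput $\lambda^\ast$. The product
$(\rho-\lambda^\ast)\bigl(T(S^\ast)-T(\widehat S)\bigr)$ is nonnegative in
every state, and
\[
0\le\lambda^\ast-\Theta\le
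\frac{\E\bigl[(\rho-\lambda^\ast)\bigl(T(S^\ast)-T(\widehat S)\bigr)\bigr]}
     {\E\bigl[T(\widehat S)\bigr]}.
\]
\end{restatable}

The subtree $S^\ast$ has the best surplus and $\widehat S$ has the best ratio.
By Equation~\ref{eq:surplus}, these two facts read
\begin{equation}
0\;\le\;g_{\lambda^\ast}(S^\ast)-g_{\lambda^\ast}(\widehat S)
\;\le\;(\rho-\lambda^\ast)\bigl(T(S^\ast)-T(\widehat S)\bigr).
\label{eq:chain}
\end{equation}
The displayed bound in the proposition is the expectation of this chain,
divided by $\E[T(\widehat S)]$.

\subsection{Finding the Best Ratio}
\label{sec:complexity}

\begin{restatable}[Cao et al., Proposition 2]{proposition}{restatecomplexity}
\label{prop:complexity}
\textup{(a)} Given a threshold $\theta$, it is NP-complete to decide whether
$r(S)\ge\theta$ for some $S\in\mathcal A_K$. This remains true when all nodes
are children of the root, $L=1$, and the intercepts are all equal.
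\textup{(b)} If $b_j=b_0+aj$ with $a\ge0$, the maximum of $r$ over subtrees of
all sizes can be found in polynomial time, by minimum cuts in a network whose
capacities depend on a parameter $\lambda$.
\end{restatable}

For (a), we keep the original encoding of graph edges as draft nodes and graph
vertices as experts. With $\theta=1$, the question is whether some subtree has
$R-T\ge0$. We let the intercept equal the reward of a subtree with $K-1$
nodes, so the $K$th node alone has to pay for all the experts. It can do so
exactly when the selected edges form a clique.

For (b), one minimum cut maximizes the surplus at a given price. Dinkelbach's
iteration then takes the ratio of the maximizer as the next price. By
Equation~\ref{eq:surplus}, every improvement after the first strictly lowers
$T$. Since $T$ is determined by the two small integers $|S|$ and $F(S)$, there
are only polynomially many improvements.

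\section{Comparison}
\label{sec:comparison}

We compare the two sets of proofs and then record what else the simpler ones
show.

\subsection{Steps Removed}

Table~\ref{tab:steps} lists the differences. The original proof of
Proposition~\ref{prop:margin} is already short, and it rests on the same two
optimality facts as ours. It treats the sign, the lower bound, and the upper
bound separately, whereas Equation~\ref{eq:chain} gives all three at once. The
largest saving is in Proposition~\ref{prop:complexity}(b), where one
inequality and a count replace a substantial cited theorem. That theorem gives
a better polynomial running time than our count does, but the proposition
asserts only polynomial time.

\begin{table}[htbp]
\centering
\small
\caption{Ingredients of the two sets of proofs.}
\label{tab:steps}
\begin{tabular}{lll}
\toprule
Claim & \citet{cao2026} & This paper \\
\midrule
Optimality of $S^\ast$ & Root of a continuous decreasing function & Definition of the supremum \\
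Per-cycle sign & Exchange lemma & Equation~\ref{eq:chain} \\
Throughput gap & Separate computation in expectation & Expectation of Equation~\ref{eq:chain} \\
NP-hardness & Small $\beta$ and an estimate for small subtrees & One identity \\
Polynomial case & Parametric flow theorem, nested cuts & Count of the values of $T$ \\
\bottomrule
\end{tabular}
\end{table}

\subsection{Further Consequences}

\paragraph{When the bound is exact.}
The two sides of the second inequality in Equation~\ref{eq:chain} differ by
$(\rho-r(S^\ast))T(S^\ast)$. The upper bound of Proposition~\ref{prop:margin}
is therefore an equality if and only if $r(S^\ast)=\rho$ almost surely.

This can happen with a positive gap. Take one layer, one expert per token,
$K=b_0=b_1=\beta=1$, and a single draft node with $p_v=1/2$ that shares the
root's expert with probability $1/2$. The empty subtree has $(R,T)=(1,2)$.
Selecting the node gives $(3/2,2)$ if the expert is shared and $(3/2,3)$ if it
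is not. SpecFit breaks ties toward larger reward, so it always selects the
node and $\Theta=3/5$. The best rule selects it only when the expert is
shared, and $\lambda^\ast=5/8$. The gap and the bound both equal $1/40$.

\paragraph{Hardness under top-$k$ routing.}
In the original reduction the root uses no expert. In ours every token,
including the root, uses exactly two. Appendix~\ref{app:complexity} notes the
extension to exactly $k$ experts per token for each $k\ge2$.

\section{Related Work}
\label{sec:related}

\paragraph{Cost-aware draft trees.}
Both propositions are due to \citet{cao2026}, and we reuse their graph
encoding and their cut network. \citet{pan2026} and \citet{zhang2026} also
choose how much to verify by weighing expected tokens against time.
\citet{han2026} find the best-ratio tree for each state by Dinkelbach's
iteration over mixed-integer programs and prove finite termination. We propose
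no new selector, and our subject is only the proofs.

\paragraph{Renewal optimization.}
Maximizing a ratio of expectations over i.i.d.\ states is a renewal
optimization problem. That the best expected surplus at price $\lambda^\ast$
is zero is the criterion of \citet{dinkelbach1967}; \citet[Lemma~1]{neely2020}
states it in the renewal setting. Neely also gives an example in which the
better ratio is the wrong choice. His Lemmas~3 and~4 bound the loss from an
inexact price by a price error times a time difference, and
Equation~\ref{eq:chain} is a statewise inequality of the same kind.

\paragraph{Ratio problems and minimum cuts.}
The reduction of closure problems to minimum cut is due to
\citet{picard1976}. Solving ratio problems by a sequence of cuts is also well
established \citep{picard1982,hochbaum2025}. The decrease of the denominators
along Dinkelbach's iteration is a standard fact \citep{radzik1992}, and
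\citet{frank2018} use it to bound the number of iterations for integer-valued
denominators. We reprove these facts in the form needed here and observe that
SpecFit's cycle time has only polynomially many values, whatever its
coefficients are.

\section{Conclusion}

Both selection guarantees of SpecFit have short proofs in terms of the surplus
$(r-\lambda)T$. Comparing the best-ratio subtree with the best-surplus subtree
gives the throughput bound. At price $1$, the sign of the surplus can encode
CLIQUE. Without a size limit, comparing consecutive iterates shows that cycle
time falls, and counting its values gives a polynomial algorithm.

\section*{AI use statement}
An AI assistant produced the proofs and the text. The proofs have not been
machine-checked.

\section*{Reproducibility statement}
There are no experiments. Section~\ref{sec:background} lists the assumptions,
and Appendix~\ref{app:proofs} proves both propositions without using any lemma
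of \citet{cao2026}.

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{The Throughput Gap}

\restatemargin*

\begin{proof}
Write $g=g_{\lambda^\ast}$. Every rule satisfies
$\E[g(S_\pi)]=(\Theta(\pi)-\lambda^\ast)\,\E[T(S_\pi)]$. The first factor has
supremum $0$ over $\pi$ and the second is positive and bounded, so
$\sup_\pi\E[g(S_\pi)]=0$. The rule $S^\ast$ maximizes $g$ in each state. Hence
$\E[g(S^\ast)]=0$, and its throughput is $\lambda^\ast$.

In every state, the choice of $S^\ast$, Equation~\ref{eq:surplus}, and
$r(S^\ast)\le\rho=r(\widehat S)$ give
\[
0\le g(S^\ast)-g(\widehat S)
\le(\rho-\lambda^\ast)\,T(S^\ast)-(\rho-\lambda^\ast)\,T(\widehat S).
\]
The middle term has expectation $(\lambda^\ast-\Theta)\,\E[T(\widehat S)]$.
Take expectations and divide by $\E[T(\widehat S)]$.
\end{proof}

\subsection{Hardness and the Polynomial Case}
\label{app:complexity}

We use two published results. Given a simple graph and an integer $q\ge2$,
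deciding whether the graph has $q$ pairwise adjacent vertices is NP-complete
\citep{karp1972}. In a directed network with nonnegative rational or infinite
capacities and at least one finite source--sink cut, a minimum cut can be
found in polynomial time \citep{edmonds1972}.

\restatecomplexity*

\begin{proof}[Proof of \textup{(a)}]
Membership in NP is clear, with $S$ as the witness. Take a CLIQUE instance
with $m$ edges and put $K=\binom q2$. We may assume $m\ge K$, since otherwise
there is no $q$-clique. Use one layer, whose experts are the vertices of the
graph and two extra experts. The root uses the two extra experts. Each edge
becomes a child of the root that uses its two endpoints. Set
\[
p_v=\frac1m,\qquad b_j=1+\frac{K-1}{m},\qquad
\beta=\frac1{m(q+2)},\qquad\theta=1 .
\]
Then $F(S)$ is two more than the number of vertices touched by the edges in
$S$, and
\[
m\bigl(R(S)-T(S)\bigr)=|S|-(K-1)-\frac{F(S)}{q+2}.
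\]
As $|S|\le K$ and $F(S)>0$, this is nonnegative exactly when $|S|=K$ and
$F(S)\le q+2$. Thus $r(S)\ge1$ exactly when $S$ consists of $\binom q2$ edges
on at most $q$ vertices, that is, when $S$ is the edge set of a $q$-clique.
\end{proof}

For top-$k$ routing with $k>2$, add $k-2$ experts used by every token and
replace $q+2$ by $q+k$.

\begin{proof}[Proof of \textup{(b)}]
Let $P(S)$ be the set of (layer, expert) pairs used by some node of $S$ but
not by the root, and put $n=|V|$ and $M=|P(V)|$. Then
\[
T(S)=T(\varnothing)+a|S|+\beta|P(S)|,
\]
so $T$ takes at most $(n+1)(M+1)$ values.

\emph{One cut maximizes the surplus.}
Fix $\lambda\ge0$ and form a network on $V\cup P(V)$, a source, and a sink.
Each $v\in V$ receives an arc of capacity $p_v$ from the source and sends one
of capacity $\lambda a$ to the sink. Each pair sends an arc of capacity
$\lambda\beta$ to the sink. Infinite arcs lead from $v$ to every pair in
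$P(\{v\})$, and to $\operatorname{pa}(v)$ unless it is the root. A cut with
$S\subseteq V$ and $Q\subseteq P(V)$ on the source side is finite exactly when
$S$ is a subtree and $Q\supseteq P(S)$. Its capacity is then
\[
\sum_{v\in V\setminus S}p_v+\lambda a|S|+\lambda\beta|Q|
\;\ge\;\sum_{v\in V}p_v+g_\lambda(\varnothing)-g_\lambda(S),
\]
with equality for $Q=P(S)$. A minimum cut therefore yields a subtree that
maximizes $g_\lambda$.

\emph{Few cuts suffice.}
Start from $S_0=\varnothing$. Given $S_i$, put $\lambda_i=r(S_i)$ and let
$S_{i+1}$ maximize $g_{\lambda_i}$. If $\lambda_{i+1}\le\lambda_i$, then
$g_{\lambda_i}(S)\le g_{\lambda_i}(S_{i+1})\le0$ for every subtree $S$, so
$\lambda_i$ is the maximum ratio and we stop. Otherwise, for $i\ge1$, we have
$\lambda_{i-1}<\lambda_i<\lambda_{i+1}$. Because $S_i$ maximizes
$g_{\lambda_{i-1}}$, Equation~\ref{eq:surplus} gives
\[
(\lambda_{i+1}-\lambda_{i-1})\,T(S_{i+1})
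\le(\lambda_i-\lambda_{i-1})\,T(S_i),
\]
and hence $T(S_{i+1})<T(S_i)$. The iteration thus stops after at most
$(n+1)(M+1)+1$ cuts. Each price is the ratio of a subtree and so has
polynomial bit length, which makes each cut a polynomial-time computation.
\end{proof}

\end{document}
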